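# Constant-Factor Compaction of Embeddings in Fixed-Dimensional Meshes via Random Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph can be embedded either in the infinite $d$-dimensional lattice, where any number of nodes may stay unused, or in a mesh with exactly as many nodes as the graph has vertices. We show that, for every fixed $d\ge2$, the unused nodes save only a constant factor in total edge length. A randomized polynomial time algorithm converts any lattice embedding of a graph with $n=N^d$ vertices into an embedding onto the mesh of side $N$, and multiplies the cost by $O(1)$ in expectation. The previous bound on the ratio of the two optima was $O(\log n)$.

We also prove an existence theorem for all finite moments. For every finite $p\ge1$, every set of $N^d$ lattice points has a random bijection onto the mesh under which the diameter of each subset grows, in $L^p$ norm, by a factor of at most $Cp^C$, where $C$ depends only on $d$. This covers quadratic wire length and the half-perimeter length of nets of any size. Feige asked for a constant bound when $p=\infty$, and Dymond, Kaluža and Kopecká showed that there is none. Thus $p=\infty$ is the only exponent for which the answer is negative.

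## 1 Introduction

One of the applications of the spreading metric paradigm of Even, Naor, Rao and Schieber [ENRS00] is the embedding of a graph in a $d$-dimensional mesh with small total edge length. Their algorithm decomposes the graph, and then fits the pieces into the mesh by a space-filling curve or by a balanced decomposition tree. In this paper we ask what the fitting itself must cost.

For $d=1$ it is free, since closing the gaps of an arrangement lengthens no edge. For $d\ge2$ there is no evident way to close the gaps. Both tools of [ENRS00] pay separately for each of $\log n$ scales, and lose a logarithmic factor even when the input graph is a mesh. There is also a geometric obstruction: for some sets of lattice points, every bijection onto the mesh stretches some pair by an arbitrarily large factor [DKK18].

We show that the obstruction disappears when the bijection is random. A random translation does not suffice, because the difficult points travel with the set. Instead, we lay several parts of the set on top of each other in independent random positions, and correct the irregularities of one part by deforming *another* part. A given point is then unlikely to lie where a large deformation is needed, however irregular its own neighborhood is.

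### 1.1 Results

The dimension $d\ge2$ is fixed throughout, and all constants depend on it.

Our first result concerns total edge length. A lattice embedding of an $n$-vertex weighted graph can be moved onto any given set of $n$ lattice points of diameter $O(n^{1/d})$, in randomized polynomial time, at a constant factor in expected cost. Hence the lattice, the full mesh, and a mesh in which an arbitrary constant fraction of the nodes is available have the same optimum up to a constant factor. They also have the same randomized approximability. We do not improve the approximation factor itself.

Our second result gives a constant factor for every finite moment, and for diameters of sets as well as distances of pairs, when the target is the full mesh. It is an existence theorem, and we claim no running time for it.

### 1.2 Comparison to prior work

Hansen [Ha89] gave an $O(\log^2n)$ approximation for mesh embeddings, and [ENRS00] brought spreading metrics to the problem. Rotter and Vygen [RV13] showed that the optimum of the linear arrangement problem behind the space-filling curve can exceed the mesh optimum by a factor of $\Theta(\log n)$. They also obtained an $O(\log n)$ approximation using the tree embeddings of [FRT04]. Gupta and Sidiropoulos [GS13, Section 1.2] observed that these techniques bound the ratio of the mesh optimum to the lattice optimum by $O(\log n)$, and noted that they knew no better bound. We reduce it to $O(1)$.

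Feige asked whether every set of $N^2$ points of $\mathbb Z^2$ has an $O(1)$-Lipschitz bijection onto the $N\times N$ mesh. Dymond, Kaluža and Kopecká [DKK18] answered negatively in every dimension $d\ge2$, building on Burago and Kleiner [BK98] and McMullen [McM98]. Dymond [Dy20] proved polylogarithmic upper bounds for random sets.

Several of our tools are borrowed. The algorithm uses monotone transport [Mc01, CMS01] and randomly shifted dyadic cubes, as in [Ar98]. The entropy computation in Lemma 3 follows Talagrand's proof of his transport inequality [Ta96]. Building a map with a prescribed Jacobian by repeated halving is due to Rivière and Ye [RY96] and McMullen [McM98]. Lemma 7 is an analogue, for that construction, of Caffarelli's estimate [Ca90]. Rounding a continuous map by Hall's theorem appears in [McM98, Dy20]. The new ingredients are the insertion process of Section 3 and the mutual compensation of Section 5.

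Section 2 states the theorems, and Section 3 gives the algorithm. Section 4 constructs three kinds of maps of the cube, which Section 5 combines to handle all moments. Section 6 contains the applications.

## 2 The compaction problem

The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Distances are Euclidean; distances along mesh edges differ from them by a factor of at most $\sqrt d$. The *mesh* is $[N]^d=\{1,\dots,N\}^d$. An *embedding* of a graph $(V,E)$ with weights $w(e)\ge0$ is a one-to-one map $h:V\to\mathbb Z^d$, and
$$\mathsf{cost}(h)=\sum_{e=(u,v)\in E}w(e)\,|h(u)-h(v)|.$$

**Theorem 1:** Let $S,Y\subset\mathbb Z^d$ have $n\ge2$ points each, and let $\Gamma=\operatorname{diam}(Y)/n^{1/d}$. There is a random bijection $f:S\to Y$ such that
$$\mathbb E|f(x)-f(y)|\le C\Gamma|x-y|\qquad\text{for all }x,y\in S.$$
Moreover, given $Y$ and an embedding $h$ onto $S$, a randomized polynomial time algorithm finds an embedding onto $Y$ of expected cost at most $C\Gamma\,\mathsf{cost}(h)$.

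**Theorem 2:** Let $S\subset\mathbb Z^d$ have $N^d$ points, and let $1\le p<\infty$. There is a random bijection $f:S\to[N]^d$ such that, for every non-empty $A\subseteq S$,
$$\big(\mathbb E\,[\operatorname{diam}f(A)]^p\big)^{1/p}\le Cp^{C}\operatorname{diam}A.$$

**Remarks:**

1. Nothing is assumed about the diameter or the density of $S$, and no node of the target is left unused.
2. The factor in Theorem 2 must grow with $p$. Some bijection has probability at least $1/(N^d)!$. A factor independent of $p$ would therefore give an $O(1)$-Lipschitz bijection as $p\to\infty$, contrary to [DKK18].

## 3 Compaction by insertion

We thicken each $x\in S$ to the cube $x+[0,1)^d$, and insert these cubes block by block into a torus that is always exactly full. A new block is only dilated. The material already present makes room for it.

We use the following theorem [Mc01, CMS01]. Let $\nu$ be a probability measure on the torus $\mathbb R^d/a\mathbb Z^d$. There is a convex function $\varphi$ on $\mathbb R^d$, with $\varphi(x)-|x|^2/2$ periodic, such that $T_\nu=\nabla\varphi$ sends the uniform distribution to $\nu$. If $\nu$ has density $g$ with respect to the uniform distribution, then the absolutely continuous part $A$ of the Hessian of $\varphi$ satisfies $g(T_\nu(x))\det A(x)=1$ almost everywhere.

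The proof of Theorem 1 rests on three lemmas, which we prove after it. In them, $X$ is a uniform point of the torus.

**Lemma 3:** For every vector $v$, $\mathbb E|T_\nu(X+v)-T_\nu(X)|\le d|v|$. If $\nu$ has a bounded density $g$, the factor $d$ can be replaced by $1+C\,\mathbb E(g(X)-1)^2$.

**Lemma 4:** Let $0<\beta\le1/2$. One can sample in polynomial time an ordered partition $B_0,B_1,\dots$ of $S$ with the following properties. Here $m_i=|B_0|+\dots+|B_i|$, and $i(x)$ is the index of the block of $x$.

(a) $1\le|B_0|\le1/\beta$, and for $i\ge1$ the set $B_i+[0,1)^d$ lies in an axis-parallel cube of volume at most $\beta m_i$.

(b) $\mathbb E\,(n/m_{i(x)})^{3/4}\le4$.

(c) $\Pr[i(x)\ne i(y)]\le C|x-y|/(\beta n^{1/d})$.

**Lemma 5:** Divide the torus into $r^d$ equal cubes. Given their $\nu$-masses, one can compute in polynomial time a randomized rule $\tilde T$ with $\mathbb E\operatorname{dist}(\tilde T(X),T_\nu(X))\le Ca/\sqrt r$.

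**Proof of Theorem 1:** Take the partition of Lemma 4, with a small constant $\beta$. After step $i$ we have a volume-preserving map from the cubes of $B_0\cup\dots\cup B_i$ to the torus of volume $m_i$. In step 0 we map the cubes affinely to $m_0$ equal slabs.

In step $i\ge1$, map the cubes of $B_i$ to the torus of volume $m_i$ by $\xi\mapsto\beta^{-1/d}\xi$. By (a) this map is one-to-one, so it produces density $\beta$ on a set $U$. Let $t=|B_i|/m_i\le\beta$. Dilate the old torus to the new one, translate it by a fresh uniform vector, and apply $T_\nu$, where $\nu$ has density
$$g=\frac{1-\beta\mathbf 1_U}{1-t}.$$
The old material now has density $1-\beta\mathbf 1_U$, so the torus is again exactly full.

We have $\mathbb E(g(X)-1)^2\le\beta t/(1-t)^2\le4\beta t$. Because of the translation, Lemma 3 applies to any two old points. For small $\beta$, their expected distance grows by a factor of at most
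$$(1-t)^{-1/d}(1+C\beta t)\le(1-t)^{-3/4}=(m_i/m_{i-1})^{3/4}.\tag{1}$$

After the last block, dilate the torus to side $4\operatorname{diam}(Y)$, so that it contains $Y$ isometrically. Translate at random, and apply $T_\nu$ with $\nu$ uniform on $Y$. This multiplies expected distances by at most $4d\Gamma$. Call the resulting map $F$.

Let $\xi$ and $\xi'$ lie in the cubes of $x$ and $y$. If $x$ and $y$ share a block, use (1) and (b). Otherwise, use (c) and the diameter of the torus. Together these give
$$\mathbb E|F(\xi)-F(\xi')|\le C\Gamma(|x-y|+1).\tag{2}$$

Let $\xi_x$ be uniform in the cube of $x$. Given $F$, the matrix $\Pr[F(\xi_x)=z]$, for $x\in S$ and $z\in Y$, is doubly stochastic. By Birkhoff's theorem there is a random bijection $f$ with these marginals, and we take it independent of the $\xi_x$. Inequality (2) with $x=y$ gives $\mathbb E|f(x)-F(\xi_x)|\le C\Gamma$. Distinct lattice points are at distance at least one, so the first assertion follows from (2) and the triangle inequality.

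The algorithm samples the points $\xi_x$ and follows them through the process, using Lemma 5 with $r=n^6$. The distance between a computed point and the exact one also grows according to (1), apart from the new error made in each step. There are at most $n+1$ steps, so the computed point $P(x)$ is at expected distance $O(\Gamma)$ from $F(\xi_x)$. Inverse polynomial numerical precision suffices for the same reason.

Finally, compute a bijection $f'$ minimizing $\sum_x\deg(x)\operatorname{dist}(P(x),f'(x))$, where $\deg(x)$ is the weighted degree of the vertex placed at $x$. Comparison with $f$ bounds the expected minimum by $C\Gamma\sum_x\deg(x)\le C\Gamma\,\mathsf{cost}(h)$. By (2) and the triangle inequality, $f'\circ h$ has the required cost. □

**Proof of Lemma 3:** We may take $a=1$ and scale the estimates to $|v|=1$. The Hessian $H$ of $\varphi$ is a positive semidefinite matrix-valued measure on the torus, and by periodicity its total mass is the identity $I$. The expectation in the lemma is at most the total variation of $Hv$, which is at most $\operatorname{tr}I=d$.

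For the second bound, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and let $s$ be the total trace of the singular part of $H$. Put $\Delta=\sum_k(\lambda_k-1-\ln\lambda_k)\ge0$. Since $\mathbb E\operatorname{tr}A+s=d$,
$$\mathbb E\Delta+s=-\mathbb E\ln\det A=\int g\ln g\le\int(g-1)^2.$$
If $\|A-I\|\le1/2$, then $|Av|\le v\cdot Av+\|A-I\|^2$. Otherwise $|Av|\le3\|A-I\|$. In both cases $|Av|\le v\cdot Av+C\Delta$. As $\mathbb E[v\cdot Av]\le1$, the total variation of $Hv$ is at most $1+C\,\mathbb E\Delta+s$. □

**Proof of Lemma 4:** Let $L$ be the least integer with $2^{Ld}\ge n$. Take nested dyadic cubes of sides $1,2,\dots,2^L$, shifted by a uniform vector of $\{0,\dots,2^L-1\}^d$. Order $S$ so that the points of every cube are consecutive. Rank the points cyclically from $1$ to $n$, starting at a uniformly chosen point.

Call a non-empty cube *light* if its volume is at most $\beta$ times the least rank in it. Let $B_0$ consist of the points of rank less than $1/\beta$. The other blocks are the point sets of the maximal light cubes, in order of rank. A light cube misses $B_0$, so every block is an interval of ranks. Hence $m_{i(x)}$ is at least the rank of $x$. This gives (a), and also (b), since the rank of $x$ is uniform.

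For any shift, the cube of side $2^j$ containing $x$ fails to be light with probability at most $2\cdot2^{jd}/(\beta n)$. It is the smallest cube containing both $x$ and $y$ with probability at most $C|x-y|2^{-j}$. No cube contains both with probability at most $C|x-y|2^{-L}$. Since $d\ge2$,
$$\Pr[i(x)\ne i(y)]\le C|x-y|\Big(2^{-L}+\sum_{j\le L}\frac{2^{j(d-1)}}{\beta n}\Big)\le\frac{C|x-y|}{\beta n^{1/d}}.\qquad\square$$

**Proof of Lemma 5:** Take $a=1$. Solve the transportation problem between the uniform masses and the $\nu$-masses of the cubes, with squared distances of centers as costs. Given $X$, choose a target cube according to the solution, and output its center. For the analysis, let $Z$ be drawn from $\nu$ within that cube, and lifted to the representative nearest to $X$. Then $Z$ has law $\nu$ on the torus, and $\mathbb E|X-Z|^2\le\mathbb E|X-T_\nu(X)|^2+C/r$.

Let $\varphi^*$ be the Legendre transform of $\varphi$, and let $\gamma(x,z)=\varphi(x)+\varphi^*(z)-x\cdot z\ge0$. This function vanishes for $z=T_\nu(x)$. It differs from $|x-z|^2/2$ by a periodic function of $x$ plus a periodic function of $z$. Hence $\gamma=\gamma(X,Z)$ has mean at most $C/r$.

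For $s>0$ we have $\varphi(X\pm se_k)\ge\varphi(X)\pm sZ_k-\gamma$, and the same inequalities hold with $T_\nu(X)$ in place of $Z$. So the $k$-th coordinates of $Z$ and $T_\nu(X)$ lie in a common interval of length
$$\big(\varphi(X+se_k)+\varphi(X-se_k)-2\varphi(X)+2\gamma\big)/s.$$
By periodicity the mean of this length is $s+2\mathbb E\gamma/s$. Take $s=r^{-1/2}$. □

## 4 Maps of the cube

The insertion process cuts between blocks, and cuts are too expensive when $p>1$. It also stretches the first blocks too much for large $p$. We now prepare a continuous construction.

We may assume that $p\ge d+1$. Let $\ell$ be the least even integer above $(C_*p)^8$, where $C_*$ is a sufficiently large constant, and put
$$\varepsilon=\ell^{-1/2},\qquad\eta=\exp(-1/\sqrt\varepsilon).$$

Let $\Omega=[0,1]^d$. This is the *box* of level 0. Halving a box $Q$ of level $j$ across coordinate $(j\bmod d)+1$ gives two boxes $Q^-,Q^+$ of level $j+1$. Boxes are closed. A *probability density* on $\Omega$ is *simple* if it is constant on each box of some level. We write $F_\#\rho$ for the image of the measure $\rho\,dx$ under $F$, and $\|\cdot\|_1$ for total variation.

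A map $\Omega\to\Omega$ is *admissible* if it is Lipschitz and fixes every point of $\partial\Omega$. It need not be one-to-one. Let
$$\operatorname{lip}F(x)=\limsup_{x'\to x}\frac{|F(x')-F(x)|}{|x'-x|}.$$
A random map has *stretch* $K$ if $\mathbb E[\operatorname{lip}F(x)^p]\le K^p$ for **every** $x$. It *sends $\rho$ to $\sigma$ with error $\theta$* if $\mathbb E\|F_\#\rho-\sigma\|_1\le\theta$. All our constructions depend measurably on their data. We use three simple facts.

- Stretches multiply under composition, when the bound for each map holds conditionally on the earlier maps.
- Errors add under composition, since taking images does not increase total variation. In particular, replacing a density by its averages on a fine level costs an arbitrarily small error.
- Take finitely many boxes with disjoint interiors, or their images under a $C$-bi-Lipschitz homeomorphism of $\Omega$ whose Jacobian is constant on each of them. Admissible maps of stretch $K\ge1$ can be transplanted to these sets by conjugation, and extended by the identity. The result is admissible and has stretch $CK$, since a point lies in at most $2^d$ of the sets. The error on each set is multiplied by the mass of that set.

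### 4.1 Prescribing the Jacobian

The next lemma is a piecewise affine version of a lemma of [RY96].

**Lemma 6:** For every box $Q$ and every $|a|\le c$ there is a homeomorphism $\Psi_{Q,a}$ of $Q$ that fixes $\partial Q$, has Jacobian $1\pm a$ on $Q^\pm$, and satisfies $\|D\Psi_{Q,a}-I\|\le C|a|$. It is affine on each component of the complement of $O(1)$ hyperplanes.

**Proof:** By an affine change of variables it suffices to treat one box. Fix a triangulation in which every simplex $\tau$ lies in one half, and let $J_\tau=1\pm a$ be its required Jacobian. Choose numbers $\phi(\tau,F)=O(|a|)$, for the facets $F$ of each $\tau$, with
$$\sum_F\phi(\tau,F)=(J_\tau-1)|\tau|.$$
We require them to vanish on boundary facets, and to be opposite on the two sides of an interior facet. A flow along a spanning tree of the dual graph provides such numbers.

Divide each $\tau$ into cones $K(\tau,F)$ over its facets, with apex at the incenter. First move the apex so that the cone over $F$ gets volume $J_\tau|K(\tau,F)|-\phi(\tau,F)$, and map each cone affinely. This is possible because these volumes sum to $|\tau|$.

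Next consider an interior facet $F$. The segment joining the two adjacent incenters crosses $F$ in its relative interior, since both project orthogonally into that interior. For small $a$ the same holds for the moved apexes; call the crossing point $b$. Slide $b$ along the segment, and extend affinely to each simplex spanned by $b$, an apex, and a facet of $F$. This fixes the boundary of the union of the two cones, and has constant Jacobian on each cone. Slide by the amount that adds $\phi(\tau,F)$ to the volume of the cone in $\tau$.

The composition of the two steps has Jacobian $J_\tau$ on $\tau$. Each step has $O(1)$ affine pieces and derivative $I+O(|a|)$. □

Let $J$ be a simple probability density close to 1, with mean $J_Q$ on the box $Q$. Define $a_Q$ by $J_{Q^\pm}=(1\pm a_Q)J_Q$. Let $\Psi_j$ equal $\Psi_{Q,a_Q}$ on every box $Q$ of level $j$, and put
$$G_j=\Psi_0\circ\dots\circ\Psi_{j-1}.$$
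Then $G_j$ has Jacobian $J_Q$ on each box $Q$ of level $j$. The maps $G_j$ are eventually equal to an admissible homeomorphism $G^J$ with $G^J_\#J=1$. The *distortion* of a box $Q$ of level $j$ is the essential supremum on $Q$ of $\max\{\|DG_j\|,\|(DG_j)^{-1}\|\}$.

**Lemma 7:** Suppose that $|J-1|\le\alpha\le c$. For every integer $k\ge1$, the boxes of distortion greater than $\exp(4k\sqrt\alpha)$ cover a volume of at most $e^{-k}$.

**Proof:** *Stop* at the maximal boxes $Q$ on which $\|DG_j-I\|$ has essential supremum greater than $\sqrt\alpha$, where $j$ is the level of $Q$. A box is *reached* if no proper ancestor of it is stopped. On a reached box, $\|DG_j-I\|\le\sqrt\alpha+C\alpha\le2\sqrt\alpha$. We first show that the stopped boxes have total volume $O(\alpha)$.

Let $Q$ have level $j$ and ancestors $Q_0,\dots,Q_{j-1}$, and put $Q_j=Q$. On $Q$ we have $DG_j=A_0\cdots A_{j-1}$, where
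$$A_i(x)=D\Psi_i\big(\Psi_{i+1}\circ\dots\circ\Psi_{j-1}(x)\big).$$
Let $u(Q)$ be the sum of $|a_{Q_i}|$ over the $i<j$ for which $A_i$ is not constant on $Q$. A prefix $A_0\cdots A_i$ is a value of $DG_{i+1}$ on $Q_{i+1}$. If $Q$ is reached, all prefixes are therefore close to $I$, and every product of consecutive factors has norm at most 2. Changing one factor at a time shows that $DG_j$ oscillates by at most $Cu(Q)$ on a reached box $Q$.

Let $M(Q)$ be the mean of $DG_j$ on $Q$. Since $G_{j+1}=G_j$ on $\partial Q$, the divergence theorem shows that $M$ is a martingale along the boxes. At a reached box its increments are at most $C(u(Q)+|a_Q|)$. A stopped box satisfies $\|M(Q)-I\|+Cu(Q)>\sqrt\alpha$. By orthogonality of martingale increments,
$$\sum_{Q\text{ stopped}}|Q|\le\frac C\alpha\sum_Q\big(u(Q)^2+a_Q^2\big)|Q|.\tag{3}$$
Orthogonality also gives $\sum_Qa_Q^2|Q|\le C\int(J-1)^2\le C\alpha^2$.

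To bound the terms $u(Q)$, fix a box $Q_i$ and consider its descendants $Q$ of level $j=i+s$ on which $A_i$ is not constant. The image of such a box under $\Psi_{i+1}\circ\dots\circ\Psi_{j-1}$ meets one of the hyperplanes of Lemma 6. This image has diameter at most $C\kappa^s\operatorname{diam}Q_i$, where $\kappa=(1+C\alpha)2^{-1/d}\le1-c$. The map is one-to-one and has Jacobian at least $1/2$, so these descendants have total volume at most $C\kappa^s|Q_i|$.

By Cauchy–Schwarz, $u(Q)^2\le2\sum(j-i)^2a_{Q_i}^2$, summed over the $i$ counted in $u(Q)$. Hence
$$\sum_Qu(Q)^2|Q|\le C\sum_{s\ge1}s^2\kappa^s\sum_Qa_Q^2|Q|\le C\alpha^2,$$
and (3) is at most $C\alpha\le1/e$.

Restart the argument in every stopped box $Q$, with $J/J_Q$ and the same threshold $\sqrt\alpha$. It applies because $|J/J_Q-1|\le3\alpha$ for every box $Q$. The stopped boxes of the $k$-th generation have total volume at most $e^{-k}$. On a box not contained in one of them, $DG_j$ is a product of at most $k$ matrices, each within $2\sqrt\alpha$ of $I$. □

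### 4.2 Scrambling

We define a random map $\Phi$ that overlays many small pieces of $\Omega$. Put $s=\ell^{-2}$ and $\gamma=s^d/\ell$, and divide $\Omega$ into $\ell^d$ *cells* of side $1/\ell$. Independently for each cell and each coordinate, choose $u$ uniformly in $(0,s)$, and cut the cell at distances $s+u,\,2s+u,\dots,(\ell-2)s+u$ from its lower face. The resulting *tiles* have sides between $s$ and $2s$. In each cell, $(\ell-3)^d$ tiles do not touch the boundary of the cell. We call them *inner*; they are cubes of side $s$.

For a tile $B$, let $tB$ be its concentric copy scaled by $t$. The *core* of $B$ is $(1-\gamma)B$. Define rectangles $B_t$ for $1-\gamma\le t\le1$ by
$$B_1=B,\qquad B_{1-\gamma/2}=\tfrac12B,\qquad B_{1-\gamma}=\Omega,$$
and by linear interpolation in between. The map $\Phi$ sends the core onto $\Omega$, and $\partial(tB)$ onto $\partial B_t$, in each case by the coordinatewise increasing affine map. The points in cores of inner tiles are *active*, and all others are *passive*.

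**Lemma 8:** The map $\Phi$ is admissible and $\Lambda$-Lipschitz, where $\Lambda=C\ell^{2d+3}$. Moreover:

(a) The image of Lebesgue measure on the passive set has density at most $C/\ell$.

(b) For every $x$ and every measurable $U$, $\Pr[x\text{ is active and }\Phi(x)\in U]\le|U|$.

(c) Let $0\le\rho\le4$, and let $g_D$ be the density of the image of $\rho$ on the active part of a cell $D$. Then $g_D\le4\ell^{-d}$. Both $\int g_D$ and $\mathbb Eg_D(y)$, for every $y$, are within $C\ell^{-d-1}$ of $\int_D\rho$.

**Proof:** The map fixes the boundaries of all tiles, and its derivative is at most $C/(\gamma s)$.

On each of the two ranges of $t$ the rectangles $B_t$ are strictly nested. Their faces move at speed at least $s/(2\gamma)$, while the faces of $tB$ move at speed at most $s$. Tangential lengths shrink by a factor of at most 2. So, outside the core of a tile, $\Phi$ is at most two-to-one and has Jacobian at least $c/\gamma$ in absolute value. There are at most $s^{-d}$ tiles, so these parts contribute density at most $C\gamma s^{-d}=C/\ell$. The passive cores have total volume at most $3d/\ell$, and each is spread uniformly over $\Omega$. This proves (a).

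Part (b) holds because the position of $x$ in a uniformly shifted grid is uniform.

For (c), $g_D(y)$ is $(1-\gamma)^ds^d$ times the sum of $\rho$ over the active preimages of $y$ in $D$. As the shifts vary, these preimages sweep uniformly through disjoint cubes of side $s$, whose union is a cube of side $(\ell-3)s$ in $D$. The passive part of $D$ has volume at most $C\ell^{-d-1}$. The three claims follow. □

The boundary of every core is sent into $\partial\Omega$. We may therefore follow $\Phi$ by different admissible maps on different cores, and still obtain an admissible map. A fixed point $x$ almost surely lies on the boundary of no active core.

**Lemma 9:** Let $\sigma$ be a probability density with $|\sigma-1|\le200\varepsilon$. There is a random admissible map of stretch $C\Lambda$ that sends $1$ to $\sigma$ with arbitrarily small error.

**Proof:** Split the cells into two groups of equal size, and apply $\Phi$ to Lebesgue measure. The active part of each group becomes the constant density $m=\frac12(1-3/\ell)^d(1-\gamma)^d$. The passive part of group $i$ becomes a density $\pi_i\le C/\ell$ of mass $\frac12-m$. Then
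$$J_i=(\sigma/2-\pi_{3-i})/m$$
is a probability density within $300\varepsilon$ of 1, and $mJ_1+mJ_2+\pi_1+\pi_2=\sigma$. Replace $J_i$ by its averages on a fine level. On the active part of group $i$, follow $\Phi$ by $T_i=(G^{J_i})^{-1}$.

By Lemma 7, $\|DT_i\|>\exp(4k\sqrt{300\varepsilon})$ on a set of volume at most $2e^{-k}$. Since $8p\sqrt{300\varepsilon}\le1$, we get $\int\|DT_i\|^p\le C$. The map $T_i$ depends only on the shifts of the other group, so Lemma 8(b) gives the bound on the stretch. □

### 4.3 Stirring

The third map is a substitute for a random translation that keeps the boundary fixed. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.

**Lemma 10:** There is a random admissible, volume-preserving, $C$-bi-Lipschitz homeomorphism $R$ with the following property. For every interior point $x$, both $R(x)$ and $R^{-1}(x)$ lie within $\delta(x)/100$ of $x$, and their laws have density at most $C\delta(x)^{-d}$.

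**Proof:** Choose a maximal set of interior points $z$ for which the balls $B(z,\delta(z)/100)$ are disjoint. The balls $B(z,\delta(z)/20)$ cover the interior. Each ball $B(z,\delta(z)/2)$ meets $O(1)$ others of its kind, so these balls split into $O(1)$ classes of disjoint balls.

For each $z$, choose an independent vector $v$, uniform in the ball of radius $c\delta(z)$. Let $\chi$ be a scaled smooth cutoff that equals 1 on $B(z,\delta(z)/4)$ and is supported in $B(z,\delta(z)/2)$. The vector field with components
$$\frac1{d-1}\sum_k\partial_k\Big(\chi\cdot\big(v_j(x-z)_k-v_k(x-z)_j\big)\Big)$$
is divergence free, equals $v$ on the smaller ball, has size $O(|v|)$, and has derivative $O(1)$. Apply the time-one flows of these fields, one class after another, to obtain $R$.

For small $c$, a point $x$ travels at most $\delta(x)/100$ in total. If $x\in B(z,\delta(z)/20)$, the flow belonging to $z$ therefore translates its current position by exactly $v$. This gives the density bound. The later flows keep that bound, being independent and volume-preserving. The same argument applies to $R^{-1}$. □

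## 5 Mutual compensation

The following theorem is the continuous core of Theorem 2.

**Theorem 11:** There is a number $K\le Cp^C$ such that the following statement $\mathcal P(\theta)$ holds for every $\theta>0$. If $\rho$ and $\sigma$ are probability densities with $\rho\le4$ and $|\sigma-1|\le100\varepsilon$, then some random admissible map of stretch $K$ sends $\rho$ to $\sigma$ with error $\theta$.

We first show how to remove the bound on $\rho$. Let $\rho^*(x)$ be the supremum of the means of $\rho$ on the boxes containing $x$.

**Lemma 12:** Assume $\mathcal P(\theta)$ with $K\ge1$, and let $\rho$ be a simple probability density. Some random admissible map $F$ sends $\rho$ to 1 with error $\theta(1+\log_2\max\rho)$, and satisfies
$$\mathbb E[\operatorname{lip}F(x)^p]\le(CK)^{p(1+\log_2\rho^*(x))}\qquad\text{for every }x.$$

**Proof:** For $k\ge0$, let $\mathcal Q_k$ be the family of maximal boxes on which the mean of $\rho$ is at least $2^k$. Let $\rho_k$ be $\rho$ averaged on each of these boxes. Then $\rho_0=1$, and $\rho_k=\rho$ when $2^k>\max\rho$.

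By maximality, $\rho_{k+1}\le2^{k+2}$. On a box of $\mathcal Q_k$ this is at most four times the mean. Applying $\mathcal P(\theta)$ on each such box gives a map $F_k$ of stretch $CK$ that sends $\rho_{k+1}$ to $\rho_k$ with error $\theta$. Take these maps independent, and let $F=F_0\circ F_1\circ\cdots$. The maps with $2^k>\rho^*(x)$ are applied first, and they are the identity near $x$. □

**Proof of Theorem 11:** Put $K=C_1\Lambda^2$, with a constant $C_1$ chosen below. The identity map shows that $\mathcal P(2)$ holds. We assume $\mathcal P(\theta)$ and prove $\mathcal P(\theta/2)$. The map is built in five steps. Only Steps 2 and 4 use the assumption, and each point is unlikely to be affected by them.

*Step 1: overlaying.* Sort the cells by their $\rho$-mass, and deal them alternately into two groups. The masses of the groups differ by at most $4\ell^{-d}$. Apply $\Phi$. The passive part becomes a density $\pi\le C/\ell$, and it is not moved again. The active part of group $i$ becomes $m_ig_i$, where $g_i$ is a probability density. By Lemma 8(c), $m_i=\frac12+O(1/\ell)$ and $g_i\le4+O(1/\ell)$. Replace $g_i$ by its averages on a fixed, sufficiently fine level.

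*Step 2: flattening.* Call a box *uneven* for group $i$ if the mean of $g_i$ on one of its halves lies outside $[1-\varepsilon,1+\varepsilon]$. The mean on a maximal uneven box lies inside this interval. Let $J_i$ be $g_i$ averaged on the maximal uneven boxes. Then $J_i$ is simple, and $|J_i-1|\le\varepsilon$.

On each of these boxes, $g_i$ is at most five times its mean. Lemma 12 gives a map of stretch $(CK)^4$ that sends $g_i$ to $J_i$, and is the identity outside the uneven boxes. Its error is at most $C\theta$ times their volume. Apply it to group $i$.

*Step 3: self-correction.* Consider the maps $G_j$ defined by $J_i$, and call the maximal boxes of distortion greater than $e^4$ *bad* for group $i$. By Lemma 7 with $k=\lfloor1/\sqrt\varepsilon\rfloor$, their total volume is at most $e\eta$. Let $J_i'$ be $J_i$ averaged on the bad boxes, and let $H_i=G^{J_i'}$.

On a bad box of level $j$ we have $H_i=G_j$, and outside the bad boxes we have $H_i=G^{J_i}$. The parent of a bad box has distortion at most $e^4$, so $H_i$ is $e^5$-bi-Lipschitz.

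Take an independent $R$ from Lemma 10. Apply $\tilde H_1=H_1$ to group 1, and $\tilde H_2=R\circ H_2$ to group 2. The images under $\tilde H_i$ of the bad boxes are the *regions* of group $i$. The density $J_i$ becomes $1+h_i$, where
$$h_i=(J_i/J_i'-1)\circ\tilde H_i^{-1}.$$
The function $h_i$ vanishes outside the regions of group $i$, has mean zero on each of them, and satisfies $|h_i|\le3\varepsilon$.

*Step 4: compensation.* Let $i'=3-i$. On every region of group $i'$, move the material of group $i$ from the density $1+h_i$ to the density
$$1+h_i-\frac{m_{i'}}{m_i}\,h_{i'}.$$
These two densities have the same mass on the region, and both are within $7\varepsilon$ of 1. The map $\tilde H_{i'}$ has constant Jacobian on each bad box. So $\mathcal P(\theta)$ applies, and gives a map of stretch $CK$, with error at most $C\theta$ times the volume of the regions. The total active density becomes
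$$m_1(1+h_1)-m_2h_2+m_2(1+h_2)-m_1h_1=m_1+m_2.$$

*Step 5: reaching the target.* The active material is now uniform. By Lemma 9, send it to the probability density $(\sigma-\pi)/(m_1+m_2)$, which is within $200\varepsilon$ of 1. Together with the passive part, this gives $\sigma$.

The maps of Steps 2, 4 and 5 use fresh randomness. All the densities, boxes and regions above depend only on the shifts and on $R$. The resulting map $F$ is admissible, by the observation after Lemma 8.

To analyze $F$, fix a point $x$ in a cell $D_0$ of group $i$, and let $y=\Phi(x)$. We estimate the probabilities of two events.

*The event that $x$ is active and $y$ lies in an uneven box of group $i$.* Let $g'=2\sum g_D$, summed over the cells $D\ne D_0$ of group $i$. By Lemma 8(c), $0\le g'\le4$ and $|\mathbb Eg'-1|\le C/\ell=C\varepsilon^2$. Also, $g'$ is within $C\varepsilon^2$ of $g_i$, taken before averaging. At each point, $g'$ is a sum of independent terms in $[0,8\ell^{-d}]$. By Hoeffding's inequality, the set $X=\{|g'-1|>\varepsilon/2\}$ has expected volume at most $2\exp(-c\varepsilon^2\ell^d)\le2e^{-c\ell}$.

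The set $X$ fills at least a $c\varepsilon$ fraction of every maximal uneven box. Let $U$ be the union of all boxes of which $X$ fills such a fraction. Then $|U|\le C|X|/\varepsilon$, so $\mathbb E|U|\le\eta$. The set $U$ does not depend on the shifts of $D_0$. By Lemma 8(b), the event has probability at most $\eta$. The expected volume of the union of the uneven boxes is also at most $\eta$.

*The event that $x$ is active and $\tilde H_i(y)$ lies in a region of group $i'$.* Let $Z$ be the image under $H_{i'}$ of the bad boxes of group $i'$. It has volume at most $C\eta$, and depends only on the shifts of group $i'$. Put $z=H_i(y)$. The event requires $R(z)\in Z$ if $i=2$, and $R^{-1}(z)\in Z$ if $i=1$.

The map $H_i$ is bi-Lipschitz and fixes the boundary. Hence $R^{\pm1}(z)$ lies in
$$W(y)=\{w:\ |w-y|\le C\delta(y),\ \ \delta(y)/C\le\delta(w)\le C\delta(y)\}.$$
Given all the shifts, Lemma 10 bounds the probability by $C\delta(y)^{-d}|Z\cap W(y)|$. Now average over the shifts of group $i$, using Lemma 8(b). The probability of the event is at most
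$$C\int_Z\int_{\{y:\,w\in W(y)\}}\delta(y)^{-d}\,dy\,dw\le C|Z|\le C\eta.$$

We can now bound the stretch. If $x$ is passive, then $\operatorname{lip}F(x)\le\Lambda$. If it is active and neither event occurs, Steps 2 and 4 are the identity near its current position. Otherwise, conditionally on the shifts and on $R$, these steps contribute a stretch of $(CK)^5$. Steps 1, 3 and 5 contribute $C\Lambda^2$. Thus
$$\mathbb E[\operatorname{lip}F(x)^p]\le(C_2\Lambda^2)^p\big(1+C\eta\,(CK)^{5p}\big),$$
where $C_2$ does not depend on $C_1$. Take $C_1=2C_2$. Since $\ln K=O(\ln\ell)$, $\ln(1/\eta)=\ell^{1/4}$ and $p\le\ell^{1/8}/C_*$, the second factor is at most 2 when $C_*$ is large. So $F$ has stretch $K$, and $K\le Cp^C$.

The expected error of Steps 2 and 4 is at most $C\eta\theta\le\theta/4$. The averaging errors can be made smaller than $\theta/4$. This proves $\mathcal P(\theta/2)$. □

**Proof of Theorem 2:** Let $n=N^d$, and let $\mu$ be Lebesgue measure on $(S+[0,1)^d)/N$. It is a probability measure, but its support may have huge diameter. We first wrap it into $\Omega$. Let $q=\lceil p\log_2(CK)\rceil\ge2$, with $CK$ as in Lemma 12.

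Fix a Lipschitz function $\psi$ that equals 1 on $[0,1]^d$ and vanishes outside $(-1,2)^d$. Choose independent uniform vectors $\omega_z\in[0,2)^d$ for $z\in\mathbb Z^d$, and put
$$V(u)=C_0u+\sum_z\psi(u-z)\,\omega_z.$$
For a large constant $C_0$, the map $V$ is $C$-Lipschitz and decreases no distance. Let $F_0(x)$ be obtained from $V(qx)$ by applying $t\mapsto\operatorname{dist}(t,2\mathbb Z)$ to each coordinate. Then $F_0:\mathbb R^d\to\Omega$ is $Cq$-Lipschitz.

Write $\rho=(F_0)_\#\mu=\sum_z\rho_z$, where $\rho_z$ comes from the cube $D_z=(z+[0,1)^d)/q$. The set $V(qD_z)$ has bounded diameter, so $\rho_z\le Cq^{-d}\le b$, where $b=C/q$. On $D_z$, the value $V(qx)$ is $\omega_z$ plus a term that involves only the $\omega_{z'}$ with $\|z'-z\|_\infty=1$.

Consider one class of $z$ modulo 2, and condition on the vectors of the other classes. For almost every $y$, the variables $\rho_z(y)$ of this class are independent, lie in $[0,b]$, and have means $\mu(D_z)$. Their sum $X$ satisfies $\mathbb Ee^{X/b}\le e^{2/b}$, and hence $\mathbb EX^q\le q!\,b^qe^{2/b}\le C^q$. Summing over the $2^d$ classes gives $\mathbb E\int\rho^q\le C^q$.

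Now fix $x\in D_z$, and let $\rho'$ be $\rho$ without the terms of $z$ and its neighbors. Then $\rho\le\rho'+C$, and $\rho'$ does not depend on $\omega_z$. Given all the other vectors, $F_0(x)$ is uniform in $\Omega$. By Doob's maximal inequality,
$$\mathbb E\big[\rho^*(F_0(x))^q\big]\le C^q.\tag{4}$$

Replace $\rho$ by its averages on a fine level, which does not increase $\rho^*$, and follow $F_0$ by the map of Lemma 12. By (4), the composition has stretch at most $Cq\cdot CK\cdot C^{q/p}\le Cp^C$. Only finitely many $D_z$ carry mass, so $\max\rho$ has a deterministic bound. Theorem 11 therefore lets us make the expected error less than $1/(2n)$. Condition on the error being less than $1/n$. This event has probability at least $1/2$, so the stretch at most doubles.

After scaling by $N$, we have a random Lipschitz map $F:\mathbb R^d\to[0,N]^d$ of stretch $Cp^C$. It sends Lebesgue measure on $S+[0,1)^d$ to a measure at distance less than 1 from Lebesgue measure on $[0,N]^d$.

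Identify the mesh nodes with the unit cubes of $[0,N]^d$, and join $x\in S$ to the cubes met by $F(x+[0,1)^d)$. Any $k$ points of $S$ have more than $k-1$ neighbors. By Hall's theorem there is a bijection $f:S\to[N]^d$ with $f(x)$ within $\sqrt d$ of $F(x+[0,1)^d)$.

Let $A\subseteq S$ have at least two points, and let $B$ be a cube of side $r=\operatorname{diam}A+1$ that contains $A+[0,1)^d$. Morrey's inequality with exponent $d+1\le p$, followed by Hölder's inequality, gives
$$\operatorname{diam}f(A)\le2\sqrt d+\operatorname{diam}F(B)\le2\sqrt d+Cr\Big(\frac1{|B|}\int_B(\operatorname{lip}F)^p\Big)^{1/p}.$$
Take $L^p$ norms, and use $r\le2\operatorname{diam}A$. □

## 6 Applications

### 6.1 Graph embeddings in meshes with unavailable nodes

**Input:** A weighted graph on $n$ vertices, and a set $Y\subset\mathbb Z^d$ of $n$ available nodes with $\operatorname{diam}(Y)=O(n^{1/d})$.

**Output:** An embedding onto $Y$ of minimum cost.

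The case $Y=[N]^d$ is the bounded $d$-dimensional arrangement problem of [GS13].

**Corollary 13:** The optimum of this problem is within a constant factor of the optimum over all embeddings in $\mathbb Z^d$. An $\alpha$-approximation algorithm for either problem gives a randomized $O(\alpha)$-approximation algorithm for the other.

**Proof:** An embedding onto $Y$ is a lattice embedding. In the other direction, apply Theorem 1 with $\Gamma=O(1)$. □

Thus an approximation algorithm for mesh embeddings may use as much empty space as it likes, and restore the size constraint at the end.

### 6.2 Nets and higher moments

**Input:** A set $V$ of $n=N^d$ vertices, a family of *nets* $A\subseteq V$ with weights $w(A)\ge0$, and a number $1\le p<\infty$.

**Output:** An embedding $h$ minimizing $\big(\sum_Aw(A)\,\mathsf{hp}(h(A))^p\big)^{1/p}$, where $\mathsf{hp}$ is the sum of the $d$ side lengths of the bounding box.

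For $d=2$ and $p=1$ this is half-perimeter wire length. For $p=2$ and nets of size two it is, up to a constant factor, the square root of quadratic wire length.

**Corollary 14:** The optimum over embeddings onto $[N]^d$ is at most $Cp^C$ times the optimum over embeddings in $\mathbb Z^d$, whatever the sizes of the nets.

**Proof:** The quantity $\mathsf{hp}$ lies between the diameter and $d$ times the diameter. Apply Theorem 2 to the image of an optimal lattice embedding, and use linearity of expectation. □

### 6.3 The longest edge

By [DKK18], no constant bound is possible for $p=\infty$. Still, the polynomial dependence on $p$ gives the following by-product, whose exponent we have not optimized.

**Corollary 15:** Every set of $n=N^d\ge2$ points of $\mathbb Z^d$ has a bijection onto $[N]^d$ with Lipschitz constant at most $C(\log n)^C$.

**Proof:** Apply Theorem 2 with $p=\ln n$. The sum over all pairs of $(|f(x)-f(y)|/|x-y|)^p$ has expectation at most $n^2(Cp^C)^p$. Hence some bijection stretches every pair by a factor of at most $e^2Cp^C$. □

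## References

[Ar98] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems", JACM, Vol. 45, 1998.

[BK98] D. Burago and B. Kleiner, "Separated nets in Euclidean space and Jacobians of biLipschitz maps", GAFA, Vol. 8, 1998.

[Ca90] L. Caffarelli, "Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation", Annals of Mathematics, Vol. 131, 1990.

[CMS01] D. Cordero-Erausquin, R. McCann and M. Schmuckenschläger, "A Riemannian interpolation inequality à la Borell, Brascamp and Lieb", Inventiones Mathematicae, Vol. 146, 2001.

[DKK18] M. Dymond, V. Kaluža and E. Kopecká, "Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant", GAFA, Vol. 28, 2018.

[Dy20] M. Dymond, "Lipschitz constant $\log n$ almost surely suffices for mapping $n$ grid points onto a cube", arXiv:2010.15073, 2020.

[ENRS00] G. Even, J. Naor, S. Rao and B. Schieber, "Divide-and-conquer approximation algorithms via spreading metrics", JACM, Vol. 47, 2000.

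[FRT04] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics", JCSS, Vol. 69, 2004.

[GS13] A. Gupta and A. Sidiropoulos, "Minimum $d$-dimensional arrangement with fixed points", arXiv:1307.6627, 2013.

[Ha89] M. Hansen, "Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems", 30th FOCS, 1989.

[Mc01] R. McCann, "Polar factorization of maps on Riemannian manifolds", GAFA, Vol. 11, 2001.

[McM98] C. McMullen, "Lipschitz maps and nets in Euclidean space", GAFA, Vol. 8, 1998.

[RV13] D. Rotter and J. Vygen, "$d$-dimensional arrangement revisited", Information Processing Letters, Vol. 113, 2013.

[RY96] T. Rivière and D. Ye, "Resolutions of the prescribed volume form equation", NoDEA, Vol. 3, 1996.

[Ta96] M. Talagrand, "Transportation cost for Gaussian and other product measures", GAFA, Vol. 6, 1996.
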